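\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist{topsep=0pt,leftmargin=*}
\allowdisplaybreaks

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Minimax Generalization for All Time in Deep ReLU Networks\\ under Gradient Descent with Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight decay is expected to make long training safe, and to undo memorization if one waits long enough. We examine both expectations for deep ReLU networks trained on $N$ noisy labels. For H\"older targets of order $s\le(d+3)/2$ in dimension $d$, we give an explicit weight decay $\lambda$ and an explicit data-independent family of initializations with the following property. Gradient flow on all $L$ layers, and gradient descent with a small enough step, has population error $\tO(N^{-2s/(2s+d)+4/L})$ at \emph{every} time after $1/\lambda$. At logarithmic depth this is the minimax rate up to logarithms. This bound requires the layers above the first to have polylogarithmic width; for arbitrary widths it holds with $d+3$ in place of $d$. At large depth the guarantee is a property of the trajectory and not of the objective, since every global minimizer memorizes the noise. Moreover, multiplying the initial weights by $N^{\mathcal O(1/L)}$ makes memorization permanent, and then no constant weight decay restores the rate. The main tool is a monotonicity formula, valid for all widths, data and initializations, that traps the product of the layer norms.
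\end{abstract}

\tableofcontents

\section{Introduction}

A trained network is judged by its error on new data. With noisy labels, the benchmark for this error is the minimax rate of nonparametric regression \cite{stone}. Exact minimizers of suitable objectives attain or approach this rate for sparse deep networks \cite{sh}, for norm-controlled shallow networks \cite{pn,yz24}, and for parallel deep networks with weight decay \cite{zw}. These results concern an optimum, and do not say whether training finds it.

Less is known about the network that training produces. Regularized gradient descent (GD) attains optimal rates while the network remains close to a kernel predictor \cite{hu,suh}. Stable minima of shallow univariate networks attain nearly optimal rates provided that they fit the data well \cite{qiao}. Wang, Kevrekidis and Belkin \cite{wkb} recently asked how the population error of a deep network evolves along the whole trajectory of GD with weight decay, and which properties guarantee that it becomes small. They split this error into data, optimization and prediction variation terms. Their bound contains a multiple of the noise variance, so it does not tend to zero with the sample size, and its optimization part applies only while the trajectory stays near the interpolating set. The difficulty at long times is that weight decay erases the initialization, after which nothing ties the features to a known kernel. Our first question is therefore:
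\begin{center}
\emph{Can GD with weight decay bring a deep network to the optimal population error,\\ and keep it there however long training continues?}
\end{center}

The erasure of the initialization is also a common explanation of grokking, in which a network memorizes first and generalizes much later \cite{power,omni}. In this account, training leaves a kernel phase and then slowly reduces the parameter norm \cite{lyu,boursier,kim}. For ridge regression the account is complete, because the objective has a single minimizer \cite{xvs}. There are reasons to doubt it for deep networks. Weight decay can create a local minimum at the origin \cite{ziyin}, global minimizers of very deep networks can underestimate the rank of the target \cite{jacot}, and experiments show that weight decay matters mostly early in training \cite{golatkar}. This raises a second question:
\begin{center}
\emph{Once a deep network has memorized label noise, does weight decay eventually undo it?}
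\end{center}

For deep ReLU networks and an explicit family of initializations, we show that the first answer is yes and the second is no. Our contributions are the following.
\begin{itemize}
\item For the optimization dynamics, we prove a monotonicity formula that holds for all widths, data and initializations (Theorem~\ref{thm:trap}). One inequality, checked at one time, bounds the product of the layer norms and the training loss at all later times. We then show that training reaches a point where this inequality can be checked (Theorem~\ref{thm:fit}).
\item For the generalization dynamics, we obtain two opposite behaviors.
\begin{itemize}
\item Generalization for all time: for every input distribution on the unit ball, the population error is $\tO(N^{-2s/(2s+d)+4/L})$ at all times $t\ge1/\lambda$ (Theorem~\ref{thm:main}). Here the upper layers have polylogarithmic width; arbitrary widths cost three in the dimension. All layers share one learning rate and one constant weight decay. There is no early stopping, injected noise, or assumption on the trajectory.
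\item Permanent memorization: from a rescaled copy of the initialization, every constant weight decay leaves a limiting error of at least $N^{-18/L}$, up to logarithms (Theorem~\ref{thm:nogrok}). This error is measured against the noiseless target at the training inputs. For inputs on a grid the bound also holds for the population error.
\end{itemize}
\item The two behaviors coexist for the same data, architecture and weight decay (Corollary~\ref{cor:two}). The run that generalizes stays forever a constant above the minimum of its own objective, and every global minimizer memorizes. When $L\ge7\log N$, the initial weights of the two runs differ by a factor smaller than $2$.
\end{itemize}
We know of no earlier minimax guarantee, for a deep network with all layers trained by GD with weight decay, that holds over an infinite time horizon.

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The closed unit ball of $\RR^d$ is $\Omega$, and the sphere $\Sd\subset\RR^{d+1}$ carries its uniform probability measure. On the sample we use $\ip{u}{v}_N=\frac1N\sum_iu(x_i)v(x_i)$ and its norm $\|\cdot\|_N$, also for vectors indexed by $i$. Constants $C,c_0>0$ may change from line to line. They depend only on $d$, $s$ and the constants named in the assumptions, and never on the depth or the widths. The symbol $\tO$ hides a factor $C\log^CN$. Limits are taken as $N\to\infty$, and ``with high probability'' means with probability $1-o(1)$.

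\section{Optimization Theory}\label{sec:opt}

This section treats an arbitrary sample with $x_i\in\Omega$ and $|y_i|\le2$. We recall the calculus of ReLU training (Section~\ref{sec:prelim}), state the trapping theorem (Section~\ref{sec:trap}), and describe the first phase of training (Section~\ref{sec:fit}). All proofs are in the appendix.

Let $\sigma(z)=\max\{z,0\}$ and $\tilde x=(x,1)/\sqrt2$, so that $\|\tilde x\|\le1$. The network is
\[
f(\theta;x)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1\tilde x)\big)+c,\qquad \theta=(W_1,\dots,W_L,c),
\]
where $W_\ell\in\RR^{m_\ell\times m_{\ell-1}}$, $m_0=d+1$ and $m_L=1$. For a function $h$ put $\cL(h)=\frac12\|h-y\|_N^2$. The empirical loss and the regularized objective are
\[
\cL(\theta)=\cL(f(\theta;\cdot)),\qquad \cL_\lambda(\theta)=\cL(\theta)+\frac\lambda2\sum_{\ell=1}^L\|W_\ell\|^2,\qquad\lambda>0.
\]
The output bias $c$ is trained but not decayed.

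\subsection{Preliminaries from nonsmooth gradient dynamics}\label{sec:prelim}

Let $\partial\cL(\theta)$ be the convex hull of the vectors that backpropagation can return when each occurrence of $\sigma'(0)$ takes any value in $[0,1]$. With $W=(W_1,\dots,W_L)$, GD is the iteration
\[
\theta^{k+1}=\theta^k-\eta\big(\zeta^k+\lambda(W^k,0)\big),\qquad\zeta^k\in\partial\cL(\theta^k).
\]
A \emph{trajectory} is a locally absolutely continuous solution of the gradient flow
\[
\dot\theta=-\zeta-\lambda(W,0),\qquad \zeta(t)\in\partial\cL(\theta(t))\quad\text{for almost every }t\ge0.
\]
Trajectories need not be unique, and our results hold for all of them. The map $\partial\cL$ is a semialgebraic conservative field \cite{bp}. It is locally bounded and has a closed graph and convex values. We use three standard consequences.
\begin{enumerate}[label=(F\arabic*)]
\item Along a trajectory, $\frac{d}{dt}\cL=\ip{\zeta}{\dot\theta}$ almost everywhere \cite{bp}. Hence $\frac{d}{dt}\cL_\lambda=-\|\dot\theta\|^2$. The sublevel sets of $\cL_\lambda$ are compact, so trajectories are bounded.
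\item Trajectories exist from every point. Any sequence of GD runs with bounded initial points and steps $\eta_j\to0$ has a subsequence whose linear interpolants, at times $t=k\eta_j$, converge locally uniformly to a trajectory \cite{ac}.
\item $\cL_\lambda$ takes finitely many values on the set where $0\in\partial\cL(\theta)+\lambda(W,0)$ \cite{bp}.
\end{enumerate}
Put $\rho_\ell=\|W_\ell\|^2$ and $q=\ip{y-f}{f-c}_N$. Since $z\sigma'(z)=\sigma(z)$, the block $\zeta_\ell$ of any $\zeta\in\partial\cL(\theta)$ satisfies $\ip{\zeta_\ell}{W_\ell}=-q$. Along a trajectory, therefore,
\begin{equation}\label{eq:euler}
\dot\rho_\ell=2q-2\lambda\rho_\ell,\qquad \frac{d}{dt}\cL=-\|\zeta\|^2+\lambda Lq .
\end{equation}
In particular the differences $\rho_\ell-\rho_{\ell'}$ decay like $e^{-2\lambda t}$. This balancing law is well known \cite{dhl,kunin,kim}.

\subsection{Trapping the product of the layer norms}\label{sec:trap}

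The statistical complexity of a ReLU network is controlled by the product of its layer norms \cite{nts,grs}. We write
\[
B(\theta)=\prod_{\ell=1}^L\|W_\ell\|,\qquad \cL_*(b)=\inf\{\cL(\theta):B(\theta)\le b\}.
\]

\begin{theorem}[Trapping]\label{thm:trap}
Consider any trajectory, a time $t_0\ge0$ and a number $\delta>0$. Set
\[
\bar B=\prod_{\ell=1}^L\big(\rho_\ell(t_0)+\delta\big)^{1/2},\qquad H_0=\cL(\theta(t_0))-\frac{\lambda L\delta}{2}.
\]
If $H_0<\cL_*(\bar B)$, then for all $t\ge t_0$,
\[
B(\theta(t))<\bar B\qquad\text{and}\qquad\cL(\theta(t))\le H_0+\frac{\lambda L}{2}\bar B^{2/L}.
\]
\end{theorem}

Let $\delta(t)$ be the amount that can be added to every squared layer norm before the product of the norms reaches $\bar B$. The proof shows that $\cL-\lambda L\delta(t)/2$ never increases. Reaching $\bar B$ would thus require a loss that no network with $B\le\bar B$ attains.

The decrease of $\cL_\lambda$ gives a similar statement with the arithmetic mean of the $\rho_\ell$. That version is too weak when one layer is much larger than the others, because it allows the norm of that layer to spread over all layers and inflate $B$ exponentially in $L$. Theorem~\ref{thm:trap} involves only the geometric mean. We can therefore start with a very large first layer, which makes early training tractable, and keep control while weight decay removes the imbalance.

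The trap also holds for GD, over an infinite number of steps.

\begin{proposition}[From trajectories to GD]\label{prop:gd}
Suppose that GD runs with steps $\eta_j\to0$ converge locally uniformly to a trajectory that satisfies the hypothesis of Theorem~\ref{thm:trap}. Let $\epsilon'>0$. For all large $j$ and all $k\ge t_0/\eta_j$, the $j$th run satisfies $B(\theta^k)<\bar B$ and $\cL(\theta^k)\le H_0+\frac{\lambda L}{2}\bar B^{2/L}+\epsilon'$.
\end{proposition}

\subsection{Entering the trap}\label{sec:fit}

We now specify the size of the network and its initialization. The parameter $J$ below is the initial ratio between the norm of the first layer and that of the others.

\begin{assumption}[Architecture]\label{as:arch}
For a fixed $\nu\ge2$, the depth satisfies $3\le L\le\log^\nu N$. The first width is $m_1=m+1$ with $m\ge J^2$, where $N^2\le J\le N^6$. The widths $m_2,\dots,m_{L-1}\ge1$ are arbitrary.
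\end{assumption}

Index the first-layer neurons by $0,\dots,m$. Let $b_1\in\RR^{m+1}$ be the coordinate vector of neuron $0$. For $\ell\ge2$, let $b_\ell\in\RR^{m_\ell}$ be the unit vector whose entries all equal $m_\ell^{-1/2}$. Put
\[
D=\frac1{L\log^2N}.
\]

\begin{definition}[Initialization of gain $A$]\label{def:init}
Given $A\ge1$, let $\rho=(A/J)^{2/L}$ and write
\begin{equation}\label{eq:scale}
W_1=J\sqrt\rho\,U_1,\qquad W_\ell=\sqrt\rho\,U_\ell\quad(\ell\ge2).
\end{equation}
An initialization of gain $A$ is a point with $c=-A/2$ and the following matrices.
\begin{enumerate}
\item Row $0$ of $U_1$ is $(0,\dots,0,1)/\sqrt2$. Row $j\ge1$ is $w_j/\sqrt{2m}$, where $w_1,\dots,w_m$ are i.i.d.\ uniform on $\Sd$ and independent of the data.
\item For $\ell\ge2$, each entry of $U_\ell$ is within $D/\sqrt{Lm_\ell m_{\ell-1}}$ of the corresponding entry of $\bar U_\ell=b_\ell b_{\ell-1}^\top$.
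\end{enumerate}
\end{definition}

The first layer thus consists of random features and one constant unit, which keeps the upper neurons active at the start. The perturbations in item 2 are arbitrary, so the upper matrices may be random and of full rank. The scale factors in \eqref{eq:scale} multiply to $A$, and changing $A$ multiplies all weight matrices by one common scalar.

For $p\in L^2(\Sd)$ define $h_p(x)=\int p(w)\,\sigma(w^\top\tilde x)\,dw$. Training competes with these functions before the layer norms have time to grow.

\begin{theorem}[Fitting at fixed norms]\label{thm:fit}
Under Assumption~\ref{as:arch}, let $0<\epsilon\le1$ and $1\le A\le\epsilon J$. Let $p$, which may depend on the data but not on the $w_j$, satisfy
\[
\|p\|_{L^2}\le\frac{A}{L\log^3N},\qquad\cL(h_p)\le1.
\]
With high probability over the $w_j$, the following holds for every $0<\lambda\le8\epsilon/\rho$ and every trajectory from an initialization of gain $A$. There are $t_0\le\rho/(8\epsilon)$ and $d_1,\dots,d_L\ge0$ with $\sum_\ell d_\ell\le1/10$ such that
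\[
\cL(\theta(t_0))\le\cL(h_p)+2\epsilon,\qquad\|U_\ell(t_0)\|\le1+d_\ell\quad(1\le\ell\le L).
\]
\end{theorem}

The proof follows the distance to a comparison point, as in analyses of lazy training \cite{cob,jt}. The gain needs to exceed $\|p\|_{L^2}$ only by logarithmic factors. This matters, because Theorem~\ref{thm:trap} turns the gain into the complexity bound for all later times.

\section{Generalization Theory}\label{sec:gen}

We now pass from the training loss to the population error. We bound the approximation and estimation errors (Sections~\ref{sec:app} and~\ref{sec:est}), prove generalization for all time (Section~\ref{sec:main}), and then turn to memorization (Section~\ref{sec:nogrok}).

\begin{assumption}[Data]\label{as:data}
The inputs are i.i.d.\ from a probability measure $\pi$ on $\Omega$, and $y_i=g(x_i)+\xi_i$. The $\xi_i$ are i.i.d., independent of the inputs, centered, and bounded by $1$. The target has H\"older norm $\|g\|_{C^s(\RR^d)}\le1$, where $0<s\le(d+3)/2$; in particular $|g|\le1$.
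\end{assumption}

Predictions are evaluated after clipping to the range of the labels; training uses no clipping. With $[z]=\max\{-2,\min\{z,2\}\}$, define
\[
\cE(\theta)=\int\big([f(\theta;x)]-g(x)\big)^2\,d\pi(x),\qquad \cE_N(\theta)=\big\|[f(\theta;\cdot)]-g\big\|_N^2 .
\]
To treat narrow and wide upper layers together, set
\[
d_*=\begin{cases}d&\text{if }m_2,\dots,m_{L-1}\le\log^\nu N,\\ d+3&\text{otherwise,}\end{cases}
\qquad \gamma=\frac{2d_*}{d+3},\qquad\beta=\frac{2s}{2s+d_*}.
\]

\subsection{Approximation error}\label{sec:app}

The first ingredient is an estimate from \cite{bach,yz25}. We include its proof because we need the $L^2$ norm of the density.

\begin{lemma}\label{lem:app}
Let $0<s\le(d+3)/2$, $\|g\|_{C^s(\RR^d)}\le1$ and $\kappa\ge2$. There is $p\in L^2(\Sd)$ with
\[
\|p\|_{L^2}\le C\kappa^{(d+3)/2-s}\log\kappa,\qquad\sup_\Omega|h_p-g|\le C\kappa^{-s}.
\]
\end{lemma}

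\subsection{Estimation error}\label{sec:est}

The second ingredient is a uniform bound over all networks with a given product of norms.

\begin{lemma}\label{lem:est}
Under Assumptions~\ref{as:arch} and~\ref{as:data}, fix $1\le b\le N^3$. There is a deterministic $r(b)=\tO\big((b^\gamma/N)^{2/(2+\gamma)}\big)$ such that, with high probability,
\[
\cE(\theta)\le4\big(\cL(\theta)-\cL(g)\big)+r(b)\qquad\text{for all $\theta$ with }B(\theta)\le b .
\]
In particular $\cL_*(b)\ge\cL(g)-r(b)/4$.
\end{lemma}

The lemma serves two purposes. It converts training loss into population error, and it limits how much loss a network can save by fitting noise. The second fact is what closes the trap.

\subsection{Sufficient condition for generalization: minimax rates for all time}\label{sec:main}

Combining Lemma~\ref{lem:est} with Theorem~\ref{thm:trap} gives a condition that applies to any initialization.

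\begin{corollary}[Sufficient condition for lasting generalization]\label{cor:suff}
On the event of Lemma~\ref{lem:est}, suppose that a trajectory satisfies, for some $t_0\ge0$ and $\delta>0$,
\[
\prod_{\ell=1}^L\big(\rho_\ell(t_0)+\delta\big)\le b^2,\qquad\cL(\theta(t_0))-\cL(g)+\frac{r(b)}4<\frac{\lambda L\delta}{2}.
\]
Then $B(\theta(t))<b$ and $\cE(\theta(t))\le2\lambda Lb^{2/L}$ for all $t\ge t_0$.
\end{corollary}

Theorem~\ref{thm:fit} verifies this condition, which gives our main result.

\begin{theorem}[Generalization for all time]\label{thm:main}
Under Assumptions~\ref{as:arch} and~\ref{as:data}, let $C_1=C_1(d,s,\nu)$ be large enough, and set
\[
\kappa=N^{1/(2s+d_*)},\qquad A=\kappa^{(d+3)/2-s}L\log^5N,\qquad\epsilon=N^{-\beta}\log^{C_1}N,\qquad\lambda=8\epsilon\,(J/A)^{2/L}.
\]
With high probability, every trajectory from an initialization of gain $A$ satisfies
\[
\sup_{t\ge1/\lambda}\cE(\theta(t))\le30\,\epsilon LJ^{2/L}=\tO\big(N^{-2s/(2s+d_*)}J^{2/L}\big).
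\]
On the same event, GD satisfies the same bound for all $k\ge1/(\eta\lambda)$ whenever $\eta\le\eta_0$, where $\eta_0>0$ depends on the sample, the initial point and $\lambda$.
\end{theorem}

With $J=N^2$ the last factor is $N^{4/L}$, so the exponent improves with depth. For narrow upper layers and $L\ge\log N$ the bound is $\tO(N^{-2s/(2s+d)})$. Over H\"older balls, no estimator has a better exponent \cite{stone}.

The theorem covers times at which the kernel description no longer applies. By \eqref{eq:euler}, the imbalance that held the features in place is gone after time $\mathcal O(\lambda^{-1}\log N)$. From then on the features may move and the upper neurons may switch on and off. The proof does not need to know what they do.

\subsection{Permanent memorization: the absence of grokking}\label{sec:nogrok}

We now increase the gain, as is done to induce grokking \cite{omni,lyu}. For a lower bound we must exclude trivial problems.

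\begin{assumption}[Nondegenerate data]\label{as:nondeg}
The noise has a fixed variance $\sigma_{\rm data}^2>0$, and $\mathrm{Var}_\pi(g)\ge v_0$ for a fixed $v_0>0$. In addition, one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\pi$ has a density bounded by a fixed constant;
\item $\pi$ is uniform on $N$ points at mutual distance at least $N^{-2/d}$, for example a grid.
\end{enumerate}
\end{assumption}

Let $\cL_{\min}$ be the minimum of $\cL(h)$ over all functions $h$. It vanishes when the inputs are distinct.

\begin{theorem}[Memorization is permanent]\label{thm:nogrok}
Under Assumptions~\ref{as:arch}--\ref{as:nondeg}, let $L\ge20$, $J=N^6$ and
\[
A_\sharp=N^{9/2},\qquad\lambda_\sharp=\frac{N^{-9/L}}{L\log N}.
\]
With high probability, the following hold for all $\lambda>0$ and all trajectories from an initialization of gain $A_\sharp$.
\begin{enumerate}[label=(\roman*)]
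\item If $\lambda\le\lambda_\sharp$, then for all $t\ge1/\lambda_\sharp$,
\[
\cL(\theta(t))\le\cL_{\min}+\frac2{\log N},\qquad\cE_N(\theta(t))\ge\frac{\sigma_{\rm data}^2}4 .
\]
In case (b), also $\cE(\theta(t))\ge\sigma_{\rm data}^2/4$. The same holds for GD with a small enough step and all $k\ge1/(\eta\lambda_\sharp)$.
\item If $\lambda>\lambda_\sharp$, then $\liminf_{t\to\infty}\cE_N(\theta(t))\ge c_0\lambda_\sharp^2$. In case (b), also $\liminf_{t\to\infty}\cE(\theta(t))\ge c_0\lambda_\sharp^2/\log N$.
\end{enumerate}
In both ranges of $\lambda$, every global minimizer of $\cL_\lambda$ satisfies the corresponding inequalities.
\end{theorem}

Memorizing the sample requires a polynomial product of norms, whose penalty is only $\lambda LN^{\mathcal O(1/L)}$. A weight decay large enough to outweigh this also biases the prediction. Putting the last two theorems together gives the following.

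\begin{corollary}[Two outcomes for one objective]\label{cor:two}
Under Assumptions~\ref{as:arch}--\ref{as:nondeg}, let $J=N^6$ and $L\ge22/\beta$, and take $A$ and $\lambda$ from Theorem~\ref{thm:main}. Let $\theta^0=(W,c)$ be an initialization of gain $A$, and let $\alpha=(A_\sharp/A)^{1/L}\le N^{9/(2L)}$. With high probability, for all $t\ge1/\lambda$:
\begin{enumerate}
\item every trajectory from $\theta^0$ has $\cE(\theta(t))=\tO(N^{-\beta+12/L})$ and $\cL_\lambda(\theta(t))\ge\min\cL_\lambda+\sigma_{\rm data}^2/7$;
\item every trajectory from $(\alpha W,\alpha^Lc)$ has $\cE_N(\theta(t))\ge\sigma_{\rm data}^2/4$, and in case (b) also $\cE(\theta(t))\ge\sigma_{\rm data}^2/4$.
\end{enumerate}
\end{corollary}

In this regime, an analysis that passes through global minimizers of $\cL_\lambda$ cannot explain why the first run generalizes. That run succeeds because it never comes close to minimizing its objective.

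\section{Discussions}

With noisy labels, weight decay in a deep ReLU network can preserve a minimax fit forever, and it can equally preserve memorization forever. The scale of the initialization selects between the two. Theorem~\ref{thm:trap} is responsible for both outcomes. Its proof uses only \eqref{eq:euler}, so it applies to any loss and architecture that satisfy those identities.

Several limits should be stated. The end-to-end results use Definition~\ref{def:init} and a first layer of polynomial width. They do not cover independent centered weights in many wide layers, or the residual networks with analytic activations of \cite{wkb}. The gain and the weight decay are tuned to $s$. The rate is reached by random features and then preserved, and we do not show that later feature learning improves it. The threshold $\eta_0$ comes from a compactness argument and is not quantitative. For inputs with a density, Theorem~\ref{thm:nogrok} bounds only the error at the sample points, so it leaves open whether the memorization is benign elsewhere. Finally, we do not know whether the factor $N^{4/L}$, or the loss of three dimensions for wide upper layers, can be removed.

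\appendix
\section*{Appendix}

\section{Optimization}

\subsection{Trapping}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Let $[t_0,t_1)$ be the maximal interval on which $B(\theta(t))<\bar B$. On it, define $\delta(t)>0$ by
\[
\prod_{\ell=1}^Lp_\ell(t)=\bar B^2,\qquad p_\ell(t)=\rho_\ell(t)+\delta(t).
\]
Then $\delta(t_0)=\delta$, and $\delta(\cdot)$ is locally absolutely continuous by the implicit function theorem. Let $h=L/\sum_\ell p_\ell^{-1}$ be the harmonic mean of the $p_\ell$. By \eqref{eq:euler}, $\dot p_\ell=2q+2\lambda\delta(t)+\dot\delta-2\lambda p_\ell$. Since $\sum_\ell\dot p_\ell/p_\ell=0$, we obtain
\[
\dot\delta=-2q+2\lambda\big(h-\delta(t)\big).
\]
The function $H(t)=\cL(\theta(t))-\lambda L\delta(t)/2$ therefore satisfies
\begin{equation}\label{eq:Hdot}
\dot H=-\|\zeta\|^2+2\lambda Lq-\lambda^2L\big(h-\delta(t)\big).
\end{equation}

Put $\omega_\ell=h/p_\ell$. Then $\sum_\ell\omega_\ell=L$, so $\sum_\ell\omega_\ell^2\ge L$. Also $\sum_\ell\omega_\ell^2p_\ell=Lh$. Hence $\sum_\ell\omega_\ell^2\rho_\ell\le L(h-\delta(t))$. Using $\ip{\zeta_\ell}{W_\ell}=-q$, we find
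\[
0\le\sum_\ell\|\zeta_\ell+\lambda\omega_\ell W_\ell\|^2\le\|\zeta\|^2-2\lambda Lq+\lambda^2L\big(h-\delta(t)\big).
\]
By \eqref{eq:Hdot}, $H$ is nonincreasing. On $[t_0,t_1)$ this gives
\begin{equation}\label{eq:margin}
\delta(t)\ge\frac{2}{\lambda L}\big(\cL(\theta(t))-H_0\big)\ge\delta_0:=\frac{2}{\lambda L}\big(\cL_*(\bar B)-H_0\big)>0 .
\end{equation}
If $t_1$ were finite, continuity would give $\prod_\ell(\rho_\ell(t_1)+\delta_0)\le\bar B^2$. Then $B(\theta(t_1))<\bar B$, contradicting maximality. So $t_1=\infty$. The bound on the loss follows from $H(t)\le H_0$ and $\delta(t)\le\bar B^{2/L}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gd}]
The argument is of the kind used to prove stability of the subgradient method \cite{jl}. Let $R=L\bar B^{2/L}$ and $O=\{\theta:\|W\|^2<R\}$. By the inequality of arithmetic and geometric means, $B<\bar B$ on $O$ and $B\le\bar B$ on its boundary. Hence $\cL_\lambda\ge\cL_*(\bar B)+\lambda R/2$ on that boundary. By (F3) we can choose
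\[
H_0+\frac{\lambda R}2<a_1<a_2<a_3<\min\{H_0+\epsilon',\cL_*(\bar B)\}+\frac{\lambda R}2
\]
so that $[a_1,a_2]$ contains no critical value of $\cL_\lambda$. The set $K=O\cap\{\cL_\lambda\le a_2\}$ is compact, and no trajectory leaves it.

On $K\cap\{\cL_\lambda\ge a_1\}$, the norms of the elements of $\partial\cL(\theta)+\lambda(W,0)$ have a positive lower bound, because the graph is closed. By (F1) there is $S>0$ such that every trajectory from $K$ has $\cL_\lambda\le a_1$ at time $S$. For small $\eta$, every GD run from $K$ then stays in $O\cap\{\cL_\lambda<a_3\}$ for $\lceil S/\eta\rceil$ steps and ends in $K$. Otherwise (F2) would produce a trajectory from $K$ that contradicts what we just proved. Iterating, every such run stays in $O\cap\{\cL_\lambda<a_3\}$ forever. Both claimed inequalities hold on this set.

Now consider the limiting trajectory, in the notation of the previous proof. The differences $p_\ell-p_{\ell'}$ tend to zero and $\prod_\ell p_\ell=\bar B^2$, so $\sum_\ell p_\ell\to R$. Moreover,
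\[
\cL_\lambda=H+\frac\lambda2\sum_\ell p_\ell,\qquad\|W\|^2\le\sum_\ell p_\ell-L\delta_0,
\]
where the inequality is \eqref{eq:margin}. At some time $T>t_0$ the trajectory therefore lies in the open set $O\cap\{\cL_\lambda<a_1\}$. For large $j$, so does the $j$th run at step $\lceil T/\eta_j\rceil$. This proves the claim from that step on. On $[t_0,T]$ it follows from Theorem~\ref{thm:trap} and uniform convergence.
\end{proof}

\subsection{Entering the trap}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
All $o(1)$ terms below are uniform in the widths, in $\lambda$, in the initialization and in the trajectory.

\textbf{Step 1: a comparison function.}
Let $\phi(x)=\sigma(U_1(0)\tilde x)$. Then $\|\phi(x)\|\le1$ and $\ip{b_1}{\phi(x)}=1/2$. Define $a_0=0$, $a_j=\sqrt{2/m}\,p(w_j)$, and $\hat h=\ip a\phi$. Conditionally on the data,
\[
\EE\|a\|^2=2\|p\|_{L^2}^2,\qquad\EE\|\hat h-h_p\|_N^2\le\|p\|_{L^2}^2/m .
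\]
By Markov's inequality, with high probability $\|a\|\le AD$ and $\|\hat h-h_p\|_N\le AD/J\le\epsilon D$. Thus $\cL(\hat h)\le\cL(h_p)+\epsilon\le2$. The rest of the proof is deterministic.

\textbf{Step 2: rescaled dynamics.}
Use the time $\tau=t/\rho$, and denote $\tau$-derivatives by primes. Put
\[
\mu=\lambda\rho\le8\epsilon,\qquad G=\sqrt\rho\,\|\zeta\|,\qquad\Lambda(\tau)=\int_0^\tau G,\qquad E=\cL(\theta)-\cL(\hat h).
\]
Let $V=e^{\mu\tau}U_1$, so that $\|V'\|\le e^{\mu\tau}G/J$. Collect the other parameters in $\Theta=(U_2,\dots,U_L,c/\sqrt\rho)$. Define a comparison point $\Theta^*(\tau)$ by
\[
U_2^*=e^{\mu\tau}\,b_2(b_1+a/A)^\top,\qquad U_\ell^*=\bar U_\ell\quad(\ell\ge3),\qquad c^*=-A/2 .
\]
Let $R=\|\Theta-\Theta^*\|$. Since $\|U_\ell(0)-\bar U_\ell\|\le D/\sqrt L$, we have $R(0)\le2D$.

If $E(0)\le\epsilon$, take $t_0=0$. Otherwise let $[0,\tau_1)$ be the maximal interval on which
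\begin{equation}\label{eq:boot}
E>\epsilon,\qquad R<3D,\qquad\mu\tau<D,\qquad\Lambda<(\log N)^{-1/2},
\end{equation}
and all preactivations of layers $2,\dots,L-1$ are positive on $\Omega$. Positivity at $\tau=0$ follows from the last paragraph of Step 5. We show that only the first condition in \eqref{eq:boot} can fail at $\tau_1$.

On $[0,\tau_1)$, the numbers $d_\ell=\|U_\ell-\bar U_\ell\|$ satisfy
\begin{equation}\label{eq:dl}
\sum_{\ell\ge2}d_\ell\le6\sqrt L\,D=o(1),
\end{equation}
and the same bound holds along the segment from $\Theta$ to $\Theta^*$. Since $\|\bar U_\ell\|=1$, any product of the norms $\|U_\ell\|$ with distinct indices $\ell\ge2$ is at most $2$. Also, any product of consecutive upper matrices is within $o(1)$ of the corresponding product of the $\bar U_\ell$. Finally, $\|V-U_1(0)\|\le2\Lambda/J$.

\textbf{Step 3: approximate convexity.}
By positivity, the network equals
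\begin{equation}\label{eq:linear}
A\ip{v(\Theta)}{\sigma(U_1\tilde x)}+c,\qquad v(\Theta)=(U_L\cdots U_2)^\top .
\end{equation}
So $\cL$ is smooth in $\Theta$, with $\|\nabla_\Theta\cL\|\le G$ and $\Theta'=-\nabla_\Theta\cL-\mu(U_2,\dots,U_L,0)$. For fixed $U_1$, the loss of \eqref{eq:linear} is convex in $(v,c)$. Let $z$ be its gradient in $v$. Since $\nabla_{U_2}\cL=(U_L\cdots U_3)^\top z^\top$, we have $\|z\|\le2G$. The map $v$ is multilinear, so Taylor's formula and the Cauchy--Schwarz inequality give
\[
\big\|v(\Theta^*)-v(\Theta)-\nabla v(\Theta)(\Theta^*-\Theta)\big\|\le\Big(\sum_{\ell\ge2}\|U^*_\ell-U_\ell\|\Big)^2\le LR^2 .
\]
At $\Theta^*$, with the current $U_1$, the function \eqref{eq:linear} is
\[
\hat h(x)+\ip{Ab_1+a}{\sigma(V\tilde x)-\phi(x)} .
\]
It is within $4A\Lambda/J=o(\epsilon)$ of $\hat h$ on $\Omega$, so its loss is at most $\cL(\hat h)+\epsilon/2$. Convexity and $E>\epsilon$ now yield
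\begin{equation}\label{eq:convex}
\frac E2\le\ip{\nabla_\Theta\cL}{\Theta-\Theta^*}+2LGR^2\le4GD .
\end{equation}

\textbf{Step 4: time, path length and distance.}
By \eqref{eq:convex}, $G\ge E/(8D)\ge\mu L\log^2N/64$. Also $|q|=|\ip{\zeta_L}{W_L}|\le2G$. Hence \eqref{eq:euler} gives
\[
E'\le-G^2+2\mu LG\le-\frac{G^2}2 .
\]
In particular $E'\le-GE/(16D)$ and $E'\le-E^2/(128D^2)$. We have $E(0)\le CA^2$ and $A/\epsilon\le N^6$, so integration gives
\begin{equation}\label{eq:length}
\Lambda\le16D\log\frac{E(0)}\epsilon\le CD\log N,\qquad\tau\le\frac{128D^2}{\epsilon},\qquad\mu\tau\le1024D^2 .
\end{equation}
Next, $\|(\Theta^*)'\|\le2\mu$, and the decay term of $\Theta'$ has norm at most $2\sqrt L\mu$. The first inequality in \eqref{eq:convex} therefore gives
\[
\tfrac12(R^2)'\le2LGR^2+4\sqrt L\,\mu R .
\]
Using $R<3D$, \eqref{eq:length} and $LD\log N=o(1)$, we obtain
\[
R^2\le4D^2+36LD^2\Lambda+24\sqrt L\,D\mu\tau=(4+o(1))D^2 .
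\]
Thus the last three conditions in \eqref{eq:boot} hold with room to spare.

\textbf{Step 5: the upper neurons stay active.}
Fix a neuron in layer $\ell\in\{2,\dots,L-1\}$. Let $u$ be its row of $U_\ell$ and $u_+$ its column of $U_{\ell+1}$. Put $z_-=U_{\ell-1}\cdots U_2z$ and $z_+=(U_L\cdots U_{\ell+2})^\top$, where empty products are identities. Then
\[
\nabla_u\cL=\ip{z_+}{u_+}\,z_-,\qquad\nabla_{u_+}\cL=\ip u{z_-}\,z_+ .
\]
Since $\|z_-\|\le4G$ and $\|z_+\|\le2$, we get $\|(u,u_+)'\|\le(8G+\mu)\|(u,u_+)\|$. Initially $\|(u,u_+)\|\le2/\sqrt{m_\ell}$ and $\|\sqrt{m_\ell}\,u-b_{\ell-1}\|\le D$. By Gr\"onwall's inequality and \eqref{eq:boot}, $\|\sqrt{m_\ell}\,u-b_{\ell-1}\|=o(1)$ throughout.

By induction on $\ell$, the input of layer $\ell$ is $U_{\ell-1}\cdots U_2\,\sigma(U_1\tilde x)$. This is within $o(1)$ of $\bar U_{\ell-1}\cdots\bar U_2\,\phi(x)$, a vector of norm at most $1$ whose inner product with $b_{\ell-1}$ is $1/2$. The preactivation of the neuron is therefore at least $1/(4\sqrt{m_\ell})$.

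\medskip
By \eqref{eq:length}, $\tau_1$ is finite. By continuity and Steps 4 and 5, we must have $E(\tau_1)\le\epsilon$. Take $t_0=\rho\tau_1\le\rho/(8\epsilon)$. The bounds on the norms follow from \eqref{eq:dl} and $\|U_1\|\le\|V\|\le1+o(1)$.
\end{proof}

\section{Generalization}

\subsection{Approximation error}

\begin{proof}[Proof of Lemma~\ref{lem:app}]
The operator $Tp(u)=\int p(w)\sigma(w^\top u)\,dw$ acts on spherical harmonics of even degree $j$ as multiplication by a number of modulus at least $c_0(1+j)^{-(d+3)/2}$ \cite[Appendix D]{bach}. An even polynomial $P$ of degree at most $K$, where $K\ge1$, therefore equals $Tp$ on $\Sd$ for some $p$ with
\begin{equation}\label{eq:inverse}
\|p\|_{L^2}\le CK^{(d+3)/2}\sup_{\Sd}|P| .
\end{equation}

Let $\chi$ be smooth and even, with $\chi(t)=0$ for $|t|\le1/2$ and $\chi(t)=1$ for $|t|\ge1/\sqrt2$. For $u=(u',u_{d+1})\in[-1,1]^{d+1}$ set
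\[
Q(u)=\sqrt2\,|u_{d+1}|\,\chi(u_{d+1})\,g(u'/u_{d+1}).
\]
This function is even, has $C^s$ norm at most $C$, and satisfies $g(x)=\|\tilde x\|\,Q(\tilde x/\|\tilde x\|)$ on $\Omega$. By Jackson's theorem on the cube there are polynomials $P_j$ of degree at most $2^j$ with $\sup|P_j-Q|\le C2^{-js}$. Symmetrizing, we may take them even.

Choose $j_0$ with $\kappa\le2^{j_0}<2\kappa$. Apply \eqref{eq:inverse} to $P_0$ and to each $P_j-P_{j-1}$ with $j\le j_0$, and add the densities. This gives $Tp=P_{j_0}$ with
\[
\|p\|_{L^2}\le C\sum_{j\le j_0}2^{j((d+3)/2-s)}\le C\kappa^{(d+3)/2-s}\log\kappa .
\]
By homogeneity, $h_p(x)=\|\tilde x\|P_{j_0}(\tilde x/\|\tilde x\|)$, which is within $C\kappa^{-s}$ of $g(x)$.
\end{proof}

\subsection{Estimation error}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $P$ and $P_N$ denote population and sample averages over $(x,y)$. For $F=[f(\theta;\cdot)]$ put $l_F=\frac12(F-y)^2-\frac12(g-y)^2$. Clipping does not increase the loss, so
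\[
Pl_F=\tfrac12\cE(\theta),\qquad P_Nl_F\le\cL(\theta)-\cL(g).
\]
Moreover $|l_F-l_{F'}|\le4|F-F'|$, $|l_F|\le12$ and $Pl_F^2\le32Pl_F$. It suffices to prove that, with high probability and for all $\theta$ with $B(\theta)\le b$,
\begin{equation}\label{eq:goal}
(P-P_N)l_F\le\tfrac12Pl_F+\tfrac14r(b).
\end{equation}
Rescaling the layers, write $f=b\Phi+c$, where $\Phi$ has no output bias and all its matrices have norm at most $1$. Since $|\Phi|\le1$, clipping allows us to assume $|c|\le b+2$.

\textbf{Case 1: arbitrary widths.}
The class of such $\Phi$ has Rademacher complexity at most $C\sqrt{L/N}$ \cite[Theorem 1]{grs}. Symmetrization and contraction give $\EE\sup_F|(P-P_N)l_F|\le Cb\sqrt{L/N}$. Markov's inequality proves \eqref{eq:goal} with $r(b)=\tO(b/\sqrt N)$, which is the claim for $\gamma=2$.

\textbf{Case 2: narrow upper layers.}
Now $\gamma=2d/(d+3)<2$. We use the zonoid approximation theorem \cite{matousek,siegel}: for every probability measure $\mu$ on $\Sd$ and every integer $K\ge1$, there is a probability measure $\mu'$ on $\Sd$ with at most $K$ atoms such that
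\[
\sup_{\|u\|\le1}\Big|\int|w^\top u|\,d(\mu-\mu')(w)\Big|\le CK^{-1/2-3/(2d)}=CK^{-1/\gamma}.
\]
By the Cauchy--Schwarz inequality, each second-layer preactivation of $\Phi$ has the form $\sum_ja_j\sigma(u_j^\top\tilde x)$ with $u_j\in\Sd$ and $\sum_j|a_j|\le1$. Write $\sigma(t)=(t+|t|)/2$ and apply the theorem to the positive and the negative coefficients. Then round the atoms, their masses and the linear part to a grid of mesh $c_0\varepsilon/K$, with $K$ of order $\varepsilon^{-\gamma}$. This covers all such preactivations to uniform accuracy $\varepsilon$ by $\exp(C\varepsilon^{-\gamma}\log(2/\varepsilon))$ functions.

There are $\tO(1)$ second-layer neurons, and the later layers have $\tO(1)$ entries in total. The output $\Phi$ is $1$-Lipschitz in the vector of second-layer preactivations and in each later matrix. Covering also $c$, we find that the covering numbers of $\{l_F\}$ in the uniform norm satisfy
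\[
\log\mathcal N(\varepsilon)\le\tO(1)\,(b/\varepsilon)^\gamma\log(2b/\varepsilon),\qquad0<\varepsilon\le1 .
\]

For a uniformly bounded class with $Pl^2<\delta^2$, Lemma 3.4.2 of \cite{vw} gives
\[
\EE\sup|(P-P_N)l|\le C\Big(\frac{I}{\sqrt N}+\frac{I^2}{N\delta^2}\Big),\qquad I=\int_0^\delta\sqrt{1+\log\mathcal N(\varepsilon/2)}\,d\varepsilon,
\]
because uniform covers yield brackets. Put $r_0=(b^\gamma/N)^{2/(2+\gamma)}$. For $r_0\le u\le22$, the choice $\delta^2=33u$ gives
\[
\EE\sup_{Pl_F\le u}|(P-P_N)l_F|\le\tO(1)\,u\Big[(r_0/u)^{(2+\gamma)/4}+(r_0/u)^{(2+\gamma)/2}\Big]\le\tO(1)\,u\sqrt{r_0/u}.
\]
Let $r(b)=r_0\log^CN$ with $C$ large. If $r(b)\ge11$ the lemma is trivial, since $\cE\le9$ and $\cL(g)\le1/2$. Otherwise apply Markov's inequality at each $u_j=2^jr(b)\le22$, $j\ge0$. The failure probabilities sum to $o(1)$, so with high probability the supremum at $u_j$ is at most $u_j/4$ for all these $j$. Since $Pl_F\le9/2$, taking the least $j$ with $Pl_F\le u_j$ proves \eqref{eq:goal}.
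\end{proof}

\subsection{Generalization for all time}

\begin{proof}[Proof of Corollary~\ref{cor:suff}]
We have $\bar B\le b$ and $H_0<\cL(g)-r(b)/4\le\cL_*(b)\le\cL_*(\bar B)$. By Theorem~\ref{thm:trap}, for $t\ge t_0$,
\[
B(\theta(t))<b,\qquad\cL(\theta(t))-\cL(g)\le-\frac{r(b)}4+\frac{\lambda L}2b^{2/L}.
\]
Now apply Lemma~\ref{lem:est}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $\kappa^{-2s}=N^{-\beta}$ and $\lambda\rho=8\epsilon$. Since $N=\kappa^{2s+d_*}$,
\[
\frac{\kappa^{\gamma((d+3)/2-s)}}{N}=\kappa^{-s(2+\gamma)} .
\]
Hence $r(2A)\le\epsilon$ when $C_1$ is large. Also $A/\epsilon=\tO(\kappa^{(d+3)/2+s})$ and $(d+3)/2+s<2(2s+d)$, so $A/\epsilon\le N^2\le J$ for large $N$.

Take $p$ from Lemma~\ref{lem:app}; then $\|p\|_{L^2}\le A/(L\log^3N)$. By Chebyshev's inequality and $N^{-1/2}\le\kappa^{-s}$, with high probability
\[
\cL(h_p)-\cL(g)=\tfrac12\|h_p-g\|_N^2-\ip\xi{h_p-g}_N\le C\kappa^{-2s}\log N\le\epsilon .
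\]
In particular $\cL(h_p)\le1$. Theorem~\ref{thm:fit} gives $t_0\le1/\lambda$ with $\cL(\theta(t_0))\le\cL(g)+3\epsilon$.

Choose $\delta=\rho/L$. Then $\lambda L\delta/2=4\epsilon>3\epsilon+r(2A)/4$, and
\[
\prod_\ell\big(\rho_\ell(t_0)+\delta\big)\le A^2\Big(1+\frac1L\Big)^L\prod_\ell(1+d_\ell)^2\le e^{1.2}A^2<(2A)^2 .
\]
Corollary~\ref{cor:suff} with $b=2A$ shows that for all $t\ge t_0$,
\[
\cE(\theta(t))\le2\lambda L(2A)^{2/L}=16\,\epsilon L(2J)^{2/L}\le26\,\epsilon LJ^{2/L}.
\]

Suppose that the claim for GD fails along runs from one initial point with $\eta_j\to0$. By (F2), a subsequence converges to a trajectory. We have just verified the hypothesis of Theorem~\ref{thm:trap} for that trajectory. Proposition~\ref{prop:gd} with $\epsilon'=\epsilon$ and Lemma~\ref{lem:est} then give $\cE(\theta^k)\le26\epsilon LJ^{2/L}+4\epsilon$ for large $j$ and all $k\ge1/(\eta_j\lambda)$. This is a contradiction.
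\end{proof}

\subsection{Permanent memorization}

\begin{proof}[Proof of Theorem~\ref{thm:nogrok}]
Let $I$ be the set of indices whose input occurs only once in the sample, and let $\Delta=N^{-2/d}/\log N$. With high probability, distinct inputs are at distance at least $\Delta$. In case (a) this follows from a union bound over pairs, and $|I|=N$. In case (b), the elementary occupancy estimates give $|I|/N\to1/e$ in probability, and with high probability no input occurs more than $\log N$ times. By Chebyshev's inequality, with high probability we also have
\begin{equation}\label{eq:events}
\frac1N\sum_{i\in I}\xi_i^2\ge\frac{\sigma_{\rm data}^2}3,\qquad|\ip\xi g_N|\le\frac{\log N}{\sqrt N},\qquad\min_{u\in\RR}\|g-u\|_N^2\ge\frac{v_0}2 .
\end{equation}
For a sampled input $z$, let $\bar y(z)$ be the average of its labels. Every function $h$ satisfies
\begin{equation}\label{eq:pyth}
\cL(h)=\cL_{\min}+\tfrac12\|h-\bar y\|_N^2 .
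\end{equation}

\textbf{Step 1: memorization.}
Let $\chi$ be a smooth function on $\RR^d$, supported in the ball of radius $1/3$, with $\chi(0)=1$. Summing over distinct inputs, the function $\sum_z\bar y(z)\chi((x-z)/\Delta)$ equals $\bar y$ on the sample. Its $C^{(d+3)/2}$ norm is at most $C\Delta^{-(d+3)/2}=\tO(N^4)$. Apply Lemma~\ref{lem:app} to its normalization, with smoothness $(d+3)/2\ge2$ and $\kappa=N^3$. We obtain $p$ with $\|p\|_{L^2}=\tO(N^4)$ and $\|h_p-\bar y\|_N=\tO(N^{-2})$.

Here $\rho=N^{-3/L}$. Set
\[
\epsilon=\lambda_\sharp\rho=\frac{J^{-2/L}}{L\log N}.
\]
Since $L\ge20$, for large $N$ we have $A_\sharp\le\epsilon J$ and $\cL(h_p)\le\cL_{\min}+\epsilon\le1$. Theorem~\ref{thm:fit} applies to all $\lambda\le\lambda_\sharp$ at once. It gives $t_0\le1/\lambda_\sharp$ with
\[
\cL(\theta(t_0))\le\cL_{\min}+3\epsilon,\qquad B(\theta(t_0))\le2A_\sharp,\qquad\rho_1(t_0)\le2J^2\rho,\qquad\rho_\ell(t_0)\le2\rho\quad(\ell\ge2).
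\]

\textbf{Step 2: small weight decay.}
Let $\lambda\le\lambda_\sharp$, and apply Theorem~\ref{thm:trap} with $\delta=8\epsilon/(\lambda L)$. Then $H_0\le\cL_{\min}-\epsilon<\cL_*(\bar B)$ and $\bar B^{2/L}\le J^{2/L}(2\rho+\delta)$. For all $t\ge t_0$,
\[
\cL(\theta(t))-\cL_{\min}\le-\epsilon+J^{2/L}(L+4)\epsilon\le-\epsilon+\frac2{\log N}.
\]
By (F2) and Proposition~\ref{prop:gd} with $\epsilon'=\epsilon$, GD with a small enough step satisfies $\cL\le\cL_{\min}+2/\log N$ for all $k\ge1/(\eta\lambda_\sharp)$. Next, rescaling the layers of $\theta(t_0)$ to equal norms preserves its function. Hence
\begin{equation}\label{eq:minvalue}
\min\cL_\lambda\le\cL_{\min}+3\epsilon+\frac{\lambda L}2(2A_\sharp)^{2/L}\le\cL_{\min}+\frac2{\log N},
\end{equation}
so global minimizers obey the same bound on the loss.

For any $\theta$ with this loss bound, \eqref{eq:pyth} gives $\|[f]-\bar y\|_N^2\le4/\log N$. By \eqref{eq:events} and the triangle inequality,
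\[
\frac1N\sum_{i\in I}\big([f(\theta;x_i)]-g(x_i)\big)^2\ge\Big(\frac{\sigma_{\rm data}}{\sqrt3}-o(1)\Big)^2\ge\frac{\sigma_{\rm data}^2}4 .
\]
The left side is at most $\cE_N(\theta)$. In case (b) it is also at most $\cE(\theta)$.

\textbf{Step 3: large weight decay.}
Let $\lambda>\lambda_\sharp$. By (F1), a trajectory is bounded and Lipschitz in time, and $\int_0^\infty\|\dot\theta\|^2<\infty$. The quantities $\dot c=\ip{y-f}1_N$ and $\dot\rho_\ell/2=q-\lambda\rho_\ell$ are continuous functions of $\theta$. They are thus uniformly continuous and square integrable in time, so they tend to zero. Every limit point therefore has equal layer norms and satisfies
\begin{equation}\label{eq:stationary}
\ip{y-f}f_N=\lambda B(\theta)^{2/L}.
\end{equation}
Global minimizers satisfy \eqref{eq:stationary} too, as one sees by differentiating in $c$ and in the scale of each layer.

Let $\theta$ satisfy \eqref{eq:stationary}, and put $e=[f]-g$. If $\|e\|_N^2\ge v_0/25$, the required bound on $\cE_N$ holds. Otherwise, since $|f-c|\le B(\theta)$ on $\Omega$, \eqref{eq:events} gives
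\[
B(\theta)\ge\|[f]-[c]\|_N\ge\sqrt{v_0/2}-\|e\|_N\ge\sqrt{v_0}/2 .
\]
As $v_0\le1$, also $B(\theta)^{2/L}\ge\sqrt{v_0}/2$. For $|y|\le2$ and any real $f$ we have $(y-f)f\le(y-[f])[f]$. Therefore
\[
\frac{\lambda\sqrt{v_0}}2\le\ip{\xi-e}{g+e}_N\le\frac{\log N}{\sqrt N}+2\|e\|_N .
\]
Since $9/L<1/2$, the first term on the right is $o(\lambda_\sharp)$. Thus $\cE_N(\theta)\ge c_0\lambda_\sharp^2$. In case (b), the bound on repeated inputs gives $\cE\ge\cE_N/\log N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
We have $\lambda/\lambda_\sharp=\tO(N^{-\beta+21/L})=o(1)$. The point $(\alpha W,\alpha^Lc)$ is an initialization of gain $A_\sharp$. The bounds on the errors therefore follow from Theorems~\ref{thm:main} and~\ref{thm:nogrok}.

The proof of Theorem~\ref{thm:main} shows that the first trajectory keeps $B<2A$. By Lemma~\ref{lem:est}, $\cL_\lambda(\theta(t))\ge\cL(g)-o(1)$ along it. By \eqref{eq:events} and \eqref{eq:pyth}, $\cL(g)\ge\cL_{\min}+\sigma_{\rm data}^2/6$. Comparing with \eqref{eq:minvalue} gives the gap in the objective.
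\end{proof}

\end{document}
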